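# Implicit two-stage spectral preconditioners for the leftmost eigenpairs of arbitrary weighted graphs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A two-stage eigensolver first approximates many eigenpairs roughly and then uses them to precondition the computation of accurate ones. Both stages normally handle one vector of length $n$ per eigenpair. We remove this cost for Laplacians of arbitrary weighted graphs and, more generally, for symmetric diagonally dominant M-matrices with a diagonal mass matrix.

Fix $\gamma\in(0,1]$. Let $nz$ be the number of nonzeros and $K$ the number of eigenvalues not exceeding $C_\gamma\lambda_m\log n\log(1/\tau)$. A randomized first stage returns the $m$ leftmost eigenvalues to relative accuracy $\tau$ in $\widetilde O(nz+K^3\tau^{-2-\gamma})$ exact arithmetic operations. It also provides a spectral preconditioner whose vectors are never formed. With it, any one of these eigenpairs whose relative gap is at least $6\tau$ is computed to high accuracy in $\widetilde O(nz+K^2)$ operations. No geometric or expansion property of the graph is assumed. Under a conjecture on the cost of detecting cycles in sparse graphs, the dependence of the first stage on $1/\tau$ cannot be made polylogarithmic.

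**Keywords:** eigenvalues, graph Laplacian, spectral preconditioner, random spanning tree, nearly linear complexity.

## 1. INTRODUCTION

The $m\ll n$ leftmost eigenpairs of a graph Laplacian are needed in spectral clustering, in the study of diffusion on networks and in the approximation of the generalized inverse. A linear system with such a matrix can be solved in time nearly linear in its number $nz$ of nonzeros [2]. We ask whether the $m$-th eigenpair must cost about $m$ times as much.

Bergamaschi and Martínez [1] compute rough eigenvectors in a first stage and turn them into a low-rank preconditioner for the shifted systems of a second stage. They find that very low accuracy is enough for this purpose. However, every rough vector has to be computed, stored and applied, so only a few can be used. Their most demanding test, in terms of matrix-vector products, is the Laplacian of a Web graph.

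A fast linear solver does not remove this difficulty. Block and single-vector Krylov methods [3, 4] applied to the inverse use at least one solve per eigenvalue. A polynomial filter that isolates $\lambda_m$ has degree about the reciprocal of the relative gap, which is again about $m$ for evenly spaced eigenvalues. Spectral sparsification [5, 6] reduces the number of edges but keeps all the vertices. Coarse spaces that approximate the low eigenvalues are available for elliptic operators on meshes [7, 8], and short random walks give access to the low eigenspace of well-clustered graphs [9]. Neither approach applies to an arbitrary weighted graph.

In this paper we construct a two-stage method for diagonally dominant M-matrices in which $nz$ is multiplied only by logarithmic factors (Theorem 6.1). The remaining cost is polynomial in $1/\tau$ and in the number $K$ of eigenvalues in a window that exceeds $\lambda_m$ by two logarithmic factors. For example, suppose that the eigenvalue counting function grows polynomially and that $\lambda_m$ has relative gap at least $1/m$. Then the $m$-th eigenpair is obtained to high accuracy in

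$$\widetilde O(nz+m^{5+\gamma})$$

operations, compared with about $m\cdot nz$ for the methods above. To our knowledge no bound of this additive form was known for general graphs. The method is randomized and is analyzed in exact arithmetic.

The closest earlier result is due to Li and Schild [10]. They use a random spanning tree to approximate a Schur complement, in a time that does not depend on the accuracy, and we borrow the idea of letting such a tree guide contractions and deletions. Their fast algorithm treats right-hand sides supported on a few vertices, which can be almost orthogonal to all the wanted eigenvectors. We construct a sparse block of right-hand sides that sees the whole low eigenspace, and we give a new coarsening procedure that accepts any sparse block.

Related unbiased estimates of an inverse appear in [11, 12]. Revealing a random object through noisy observations is the idea of stochastic localization [13]. Our second stage is an algebraic relative of the duality argument of Schatz [14].

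The paper is organized as follows. Section 2 fixes the setting and recalls the tools. Section 3 constructs the sparse starting block, and Section 4 shows how to project an inverse onto it. Section 5 defines and analyzes the preconditioner. Section 6 presents the algorithm and the main theorem. Section 7 gives the conditional lower bound, and Section 8 concludes.

## 2. THE EIGENPROBLEM OF A WEIGHTED GRAPH

Let $L$ be a symmetric matrix of order $n\ge2$ with nonpositive off-diagonal entries and nonnegative row sums. Let $M=\operatorname{diag}(M_1,\dots,M_n)$ be positive definite. We consider

$$A=M^{-1/2}LM^{-1/2},$$

with eigenvalues $0\le\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. This class contains the combinatorial and the normalized Laplacians.

The graph of $L$ has vertices $0,1,\dots,n$, where $0$ is the *ground*. The edge $\{u,v\}$ has weight $-L_{uv}$, and the weight of $\{u,0\}$ is the $u$-th row sum. Edges of weight zero are omitted. Conversely, any weighted graph on these vertices, possibly with parallel edges, has the matrix

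$$H=\sum_e w_eb_eb_e^\top,\qquad b_{\{u,v\}}=\mathbf 1_u-\mathbf 1_v,\qquad \mathbf 1_0=0,$$

where $\mathbf 1_t$ is the indicator vector of $t$. If the graph has a spanning tree with all weights at least $w$, the Cauchy–Schwarz inequality along the paths to the ground gives

$$H\succeq w\,n^{-2}I. \tag{1}$$

**Assumptions and notation**

- $nz$ is the number of nonzeros of $L+M$, and $\|\cdot\|$ is the Euclidean or spectral norm.
- The edge weights and the $M_u$ lie in $[1/\rho,\rho]$, with $\rho\ge2$. The tolerance of the first stage is $\tau\in(0,1/2]$, and $\chi=n\rho/\tau$.
- $\mathcal U_x$ is the span of the eigenvectors with eigenvalues at most $x$, and $\mathcal N(x)=\dim\mathcal U_x$.
- The *relative gap* of $\lambda_j>0$ is $\min_{i\ne j}|\lambda_i-\lambda_j|/\lambda_j$.
- $\widetilde O$ hides powers of $\log\chi$, and of $\log(1/\varepsilon)$ when a final tolerance $\varepsilon$ is present. *With high probability* means with failure probability at most $\chi^{-c}$, for any prescribed constant $c$.

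Every positive eigenvalue of $A$ is at least $(n\rho)^{-2}$. This follows from (1) and interlacing, after grounding one vertex in each component that does not contain the ground.

### 2.1. Known tools

A *random spanning tree* $\mathcal T$ of a connected graph is drawn with probability proportional to $\prod_{e\in\mathcal T}w_e$. We use the following results.

**(T1)** For a connected graph with edge set $\mathcal E$, the system $Hx=b$ can be solved to relative accuracy $\eta$ in the energy norm by a randomized algorithm in $|\mathcal E|\log^{O(1)}|\mathcal E|\,\log(1/\eta)$ operations [2].

**(T2)** A random spanning tree can be drawn, up to total variation distance $\eta$, in $O(|\mathcal E|\log|\mathcal E|\log(|\mathcal E|/\eta))$ operations [15].

**(T3)** We have $\Pr(e\in\mathcal T)=w_eb_e^\top H^{-1}b_e$. The unit electrical current from $u$ to the ground is the mean of the unit flow along the path of $\mathcal T$ from $u$ to the ground. Finally, $b^\top H^{-1}b$ is the minimum of $\sum_e\phi_e^2/w_e$ over flows $\phi$ with injections $b$ that are absorbed at the ground [16, Chapters 2 and 4].

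**(T4)** Let $Z_i$ be $d_1\times d_2$ martingale differences with $\|Z_i\|\le a$. Suppose that $\sum_i\mathbb E_{i-1}Z_iZ_i^\top$ and $\sum_i\mathbb E_{i-1}Z_i^\top Z_i$ always have norm at most $V$. Then [17]

$$\Pr\Big(\max_k\Big\|\sum_{i\le k}Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{V+at/3}\Big).$$

**(T5)** The squared norms of all $k$ rows of a matrix can be estimated within a factor 2, with failure probability $\eta$, from its products with $O(\log(k/\eta))$ Gaussian vectors. This is the Johnson–Lindenstrauss lemma, used as in [5].

Every vector computed below results from polylogarithmically many linear maps, whose norms have polylogarithmic logarithms. A polylogarithmic value of $\log(1/\eta)$ in (T1) therefore makes the solver errors negligible, and we write the solves as exact. Dense symmetric eigenproblems of order $r$, which cost $\widetilde O(r^3)$, are treated in the same way. The error in (T2) is added to the failure probability.

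## 3. A SPARSE BLOCK OF STARTING VECTORS

We need a block $B$ with few columns, $\widetilde O(n)$ nonzeros in total and norm at most one, which has constant overlap with every vector of the low eigenspace. We start from a known forest estimator [18], whose short proof we include.

**Lemma 3.1**

Let $z>0$. Add to the graph of $L$ a *mass edge* $\{u,0\}$ of weight $zM_u$ for each $u$. Draw a random spanning tree and remove its mass edges. Let $Q$ be the orthogonal projector onto the span of the vectors $M^{1/2}\mathbf 1_t$, where $t$ runs over the resulting components that do not contain the ground. Then $\mathbb EQ=z(A+zI)^{-1}$.

*Proof*

The augmented graph has matrix $H=L+zM$. By (T3), the tree path from $u$ to the ground ends with the mass edge at $v$ with probability $zM_v(H^{-1})_{uv}$.

Given the forest, each component $t$ without the ground carries exactly one mass edge. This edge is at $v\in t$ with probability $M_v/\sum_{v'\in t}M_{v'}$. Hence

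$$zM_v(H^{-1})_{uv}=\sqrt{M_v/M_u}\;\mathbb EQ_{uv},$$

that is, $\mathbb EQ=zM^{1/2}H^{-1}M^{1/2}$. ∎

**Theorem 3.1**

Let $1\le\Sigma\le\chi^{O(1)}$ and $q=\lceil\log_2n\rceil$. With high probability, $\widetilde O(nz)$ operations produce a matrix $B\in\mathbb R^{n\times r}$ with $\widetilde O(n)$ nonzeros, $r\le n$ and $r=\widetilde O(1+\mathcal N(3q\Sigma))$, such that

$$\|B\|\le1,\qquad \|B^\top v\|\ge\tfrac1{25}\|v\|\quad\text{for all }v\in\mathcal U_\Sigma. \tag{2}$$

*Proof*

*Step 1: a filter that can be sampled.* Put $z=q\Sigma$ and $T=z(A+zI)^{-1}$. Let $\bar Q$ be the average of $O(q^2\log\chi)$ independent projectors from Lemma 3.1. By (T4), $\|\bar Q-T\|\le1/(4q)$ with high probability.

Set $G=\bar Q^{\,q}$. Then $\|G\|\le1$ and $\|G-T^q\|\le1/4$. On $\mathcal U_\Sigma$ the eigenvalues of $T^q$ are at least $(q/(q+1))^q\ge e^{-1}$. Moreover, $T$ has at most $\mathcal N(3z)$ eigenvalues above $1/4$, so $\bar Q$ has at most that many above $1/2$. Consequently

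$$\|Gv\|\ge0.11\|v\|\quad(v\in\mathcal U_\Sigma),\qquad \|G\|_F^2\le\mathcal N(3z)+1. \tag{3}$$

The matrix $P=M^{-1/2}GM^{1/2}$ is the $q$-step transition matrix of the following walk. Choose one of the forests uniformly. If the current vertex lies in the component of the ground, the walk dies. Otherwise it moves to a vertex $u$ of the same component, with probability proportional to $M_u$.

Thus $P$ is nonnegative, its row sums are at most one, and $M_cP_{cu}=M_uP_{uc}$. A walk costs $\widetilde O(1)$ once the partial sums of the masses are stored. A product with $G$ costs $\widetilde O(n)$.

*Step 2: few columns.* Let $h=C\log^2\chi$, with $C$ large. Compute $a_c=1+\sum_uP_{uc}$, and note that $\sum_ca_c\le2n$. By (T5), compute numbers $\omega_c$ between $\|G\mathbf 1_c\|^2$ and $4\|G\mathbf 1_c\|^2$. Keep each vertex $c$ independently with probability

$$p_c=\min\{1,\;h\omega_c+a_c/n\}.$$

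By (3), the number $r$ of kept vertices is $O(h(1+\mathcal N(3z)))$ with high probability.

Let $B_0$ have the columns $G\mathbf 1_c/\sqrt{p_c}$ for the kept vertices; it is not formed. The matrix $B_0B_0^\top-G^2$ is a sum of independent centered terms, to which (T4) applies with $a=V=1/h$. Its norm is therefore at most $10^{-3}$ with high probability. This gives $\|B_0\|\le1.01$ and $\|B_0^\top v\|\ge0.105\|v\|$ on $\mathcal U_\Sigma$.

*Step 3: few entries.* From each kept $c$ run $s_c=\lceil ha_c/p_c\rceil$ independent walks. The expected total number of walks is at most $(2h+1)n$, and each $s_c$ is at most $1+h(n+1)$. Hence the total is $\widetilde O(n)$ with high probability.

A walk from $c$ that ends at $u$ adds

$$x_{uc}=\frac1{s_c}\sqrt{\frac{M_c}{M_up_c}}$$

to the entry $(u,c)$ of a matrix $B_1$, unless $x_{uc}>h^{-1/2}$, in which case it is discarded. Without discarding, the mean of $B_1$ would be $B_0$. The second moments of the contributions are bounded by

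$$\pi_{uc}=s_cP_{cu}x_{uc}^2=\frac{P_{uc}}{p_cs_c}\le\frac{P_{uc}}{ha_c}.$$

All row and column sums of $(\pi_{uc})$ are at most $1/h$. The entries of $B_0-\mathbb EB_1$ lie between $0$ and $h^{1/2}\pi_{uc}$, so that $\|B_0-\mathbb EB_1\|\le h^{-1/2}$. Also, (T4) applies to $B_1-\mathbb EB_1$ with $a=2h^{-1/2}$ and $V=1/h$.

It follows that $\|B_1-B_0\|\le0.01$ with high probability, and $B=B_1/2$ satisfies (2). ∎

## 4. COARSENING BY A RANDOM SPANNING TREE

In this section $H$ is the matrix of any connected graph with edge set $\mathcal E$, and $F\in\mathbb R^{n\times r}$ satisfies $\|F^\top H^{-1}F\|\le1$. We approximate $F^\top H^{-1}F$ within $\eta\in(0,1)$ without solving $r$ large systems.

Let $\kappa\ge10$ be an upper bound for $|\mathcal E|$, $r$, $1/\eta$ and all the initial $w_e$ and $1/w_e$. For a small absolute constant $c_0$, set

$$\alpha=\frac{c_0}{\log\kappa},\quad R=\lceil104\,\alpha^{-2}\log\kappa\rceil,\quad D=4R\lceil\log_2\kappa\rceil,\quad \nu=\frac\eta{2D},\quad N=\Big\lceil\frac{17r}{\nu^2}\Big\rceil .$$

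---

**Algorithm 1** Projection of an inverse.

1. Draw one random spanning tree $\mathcal T$. Declare all edges *live*.
2. WHILE more than $N$ edges are live, perform a *round*:
   - (a) By (T1) and (T5), estimate $w_e\|F^\top H^{-1}b_e\|^2$ within a factor 2, for the current weights.
   - (b) Select the half, rounded up, of the live edges with the smallest estimates.
   - (c) For each selected $e$ in turn, draw a sign $s=\pm1$. Its probability is $(1+\alpha s)/2$ if $e\in\mathcal T$ and $1/2$ otherwise. Set $w_e:=(1+\alpha s)w_e$.
   - (d) *Retire* the edges that have been updated $R$ times. They remain in $H$.
3. Contract the retired edges that belong to $\mathcal T$ and delete the other retired edges. Let $H_c$ be the matrix of the resulting graph. Let the columns of $J$ be the indicators of its vertex classes, except the class of the ground.
4. RETURN $(J^\top F)^\top H_c^{-1}(J^\top F)$.

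---

We call *history* all the signs drawn so far, together with the random numbers used in step 2(a). The tree is not part of the history.

**Lemma 4.1**

An update of the edge $e$ changes $H^{-1}$ into $H^{-1}-\zeta gg^\top$, where $g=\sqrt{w_e}\,H^{-1}b_e$ and $|\zeta|\le2\alpha$. Given the history, $\zeta$ has mean zero.

*Proof*

Given $\mathcal T$, the likelihood of the sign $s$ is $\frac12(1+\alpha s)$ if $e\in\mathcal T$ and $\frac12$ otherwise. The choice of $e$ depends only on the history. By Bayes' rule and induction, the law of $\mathcal T$ given the history is that of a random spanning tree for the *current* weights.

By (T3), the sign $s$ therefore has conditional probability $(1+\alpha s\ell_e)/2$, where $\ell_e=w_eb_e^\top H^{-1}b_e\in[0,1]$. The Sherman–Morrison formula gives $\zeta=\alpha s/(1+\alpha s\ell_e)$, whose mean is $\sum_s\alpha s/2=0$. ∎

Now fix a round. Let $e_1,\dots,e_k$ be its selected edges, and let $H_i$ be the matrix after $i$ of its updates. With the weights at the start of the round, put

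$$c_i=\sqrt{w_{e_i}}\,b_{e_i},\qquad g_i=H_{i-1}^{-1}c_i .$$

The next bound allows half of the live edges to be updated without new estimates.

**Lemma 4.2**

For every choice of the signs, $\sum_ig_ig_i^\top\preceq4H_0^{-1}$.

*Proof*

Let $\operatorname{triu}(W)$ be the strictly upper triangular part of a $k\times k$ matrix $W$. Repeated bisection writes it as a sum of $\lceil\log_2k\rceil$ matrices, each made of submatrices of $W$ with disjoint rows and disjoint columns. Hence $\|\operatorname{triu}(W)\|\le\lceil\log_2k\rceil\|W\|$.

Put $C=[c_1\dots c_k]$ and $\Gamma=[g_1\dots g_k]$. The identities $H_0g_i=c_i-\alpha\sum_{j<i}s_jc_j(c_j^\top g_i)$ read

$$\Gamma=H_0^{-1}CZ,\qquad Z=I-\alpha\operatorname{diag}(s)\operatorname{triu}(C^\top\Gamma).$$

Since $CC^\top\preceq H_0$, we have $\|C^\top\Gamma\|\le\|Z\|$. For small $c_0$ this gives $\|Z\|\le1+\frac12\|Z\|$, so $\|Z\|\le2$. Therefore $\Gamma\Gamma^\top\preceq4H_0^{-1}CC^\top H_0^{-1}\preceq4H_0^{-1}$. ∎

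**Lemma 4.3**

Suppose that $\|F^\top H_0^{-1}F\|\le2$ and that the estimates of the round are correct. Then

$$\|F^\top(H_k^{-1}-H_0^{-1})F\|\le\nu,$$

except with conditional probability at most $2\kappa(\kappa+1)e^{-1/(8\alpha)}$.

*Proof*

Put $y_j^{(i)}=F^\top H_i^{-1}c_j$. The quantities estimated in step 2(a) sum, over all edges, to $\operatorname{tr}(F^\top H_0^{-1}F)\le2r$. Each selected estimate is thus at most $8r/N$, and $\|y_j^{(0)}\|^2\le16r/N\le\nu^2$.

Stop all processes at the first $i$ for which some $\|y_j^{(i)}\|$ exceeds $2\nu$. For fixed $j$, Lemma 4.1 shows that $y_j^{(i)}$ is a martingale with differences

$$-\zeta_i\,(g_i^\top c_j)\,y_i^{(i-1)}.$$

Lemma 4.2 gives $\sum_i(g_i^\top c_j)^2\le4c_j^\top H_0^{-1}c_j\le4$. So (T4) applies to the stopped martingale with $a=8\alpha\nu$ and $V=64\alpha^2\nu^2$.

The martingale $F^\top H_i^{-1}F$ has differences $-\zeta_iy_i^{(i-1)}y_i^{(i-1)\top}$. By Lemma 4.2,

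$$\sum_iy_i^{(i-1)}y_i^{(i-1)\top}\preceq4F^\top H_0^{-1}F\preceq8I.$$

Since $\nu\le1$, (T4) applies to its stopped version with $a=8\alpha\nu$ and $V=128\alpha^2\nu^2$.

For $\alpha\le1/128$, each of these $k+1$ stopped martingales moves by $\nu$ or more with probability at most $2\kappa e^{-1/(8\alpha)}$. If none does, the stopping never occurs and the assertion holds. ∎

**Theorem 4.1**

With probability at least $1-1/\kappa$, Algorithm 1 returns $F^\top H^{-1}F$, for the initial weights, with error at most $\eta$ in norm. It uses

$$\big(|\mathcal E|+\operatorname{nnz}(F)+r^3\eta^{-2}\big)\log^{O(1)}\kappa$$

operations.

*Proof*

*Cost.* While the number of live edges lies in $(N'/2,N']$, each round makes more than $N'/4$ updates, out of at most $RN'$ that remain. So there are at most $D$ rounds. Each uses $O(\log\kappa)$ solves and products with $F$.

The final graph is connected and has at most $N$ edges, hence at most $N$ vertices besides the ground. Step 4 needs $r$ solves on this graph and $O(\operatorname{nnz}(F)+Nr^2)$ further operations.

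*Error of the rounds.* Let $H_*$ be the matrix at the end of step 2. Apply Lemma 4.3 inductively. For small $c_0$, except with probability $2\kappa^{-2}$, all the randomized subroutines succeed and

$$\|F^\top(H_*^{-1}-H^{-1})F\|\le D\nu=\eta/2.$$

*Final weights.* Condition on $\mathcal T$, and regard the $R$ multipliers $\xi=1+\alpha s$ of each edge as drawn in advance. They are independent. Both $\mathbb E\xi^{1/2}$ for $e\notin\mathcal T$ and $\mathbb E\xi^{-1/2}$ for $e\in\mathcal T$ equal

$$\tfrac12\big(\sqrt{1+\alpha}+\sqrt{1-\alpha}\big)\le1-\alpha^2/8.$$

By Markov's inequality, the product of the $R$ multipliers is at most $\kappa^{-20}$ off the tree and at least $\kappa^{20}$ on it, except with probability $\kappa^{-3}$ per edge.

On the tree $\mathbb E\xi^{-1}=1$. By the maximal inequality for nonnegative martingales, no partial product falls below $\kappa^{-3}$, again except with probability $\kappa^{-3}$ per edge. Thus, except with probability $2\kappa^{-2}$:

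- all tree edges have weight at least $\kappa^{-4}$;
- retired tree edges have weight at least $\kappa^{19}$;
- the other retired edges have weight at most $\kappa^{-19}$.

*Error of step 3.* Let $H'$ be the matrix after the deletions. By (1), $H_*\succeq H'\succeq\kappa^{-6}I$. Also $\|H_*-H'\|\le2\kappa^{-18}$, so $\|H'^{-1}-H_*^{-1}\|\le2\kappa^{-6}$.

Next, $H_c=J^\top H'J$, so $JH_c^{-1}J^\top\preceq H'^{-1}$. For a unit vector $b$, the current with injections $J^\top b$ in the contracted graph is at most $\|b\|_1\le\sqrt\kappa$ on each edge. Extend it along the contracted forest to a flow with injections $b$. Each forest edge then carries at most $2\kappa^{3/2}$, and (T3) gives

$$b^\top H'^{-1}b\le b^\top JH_c^{-1}J^\top b+4\kappa^{-15}.$$

Finally, $\|F\|^2\le\|H\|\le2\kappa^2$. Step 3 therefore changes the result by at most $2\kappa^2(2\kappa^{-6}+4\kappa^{-15})<\eta/4$. ∎

## 5. AN IMPLICIT SPECTRAL PRECONDITIONER

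Here the wanted eigenvalues are those in $[0,1]$; Section 6 rescales the problem. Fix $\gamma\in(0,1]$ and set

$$p=3+\Big\lceil\frac\gamma2\log_2\frac1\tau\Big\rceil,\qquad\beta=25(p+1),\qquad\delta=\frac{\tau}{440\beta^3}.$$

We use the filter $f=f_p$, where

$$f_p(x)=\prod_{i=1}^p\frac i{x+i}=\sum_{i=1}^p(-1)^{i-1}\binom pi\frac i{x+i},\qquad xf_p(x)=p\big(f_{p-1}(x)-f_p(x)\big). \tag{4}$$

Let $\Sigma=c_\gamma p$, with $c_\gamma\ge1$ large. For $x\ge\Sigma$ we have $x^2f_p(x)\le p^2f_{p-2}(x)\le p^2c_\gamma^{2-p}$. Since $\tau^{-2}\le2^{4(p-2)/\gamma}$, a constant $c_\gamma$ depending only on $\gamma$ ensures that

$$f(x)\ge(p+1)^{-2}\ \text{ on }[0,2],\qquad x^2f(x)\le\delta^2\ \text{ on }[\Sigma,\infty). \tag{5}$$

Let $B$ be given by Theorem 3.1 for this $\Sigma$. The matrix $X=f(A)^{1/2}B$ satisfies $\|X\|\le1$ and is used only in the analysis. The next three lemmas describe a perturbed Rayleigh–Ritz procedure on its range.

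**Lemma 5.1**

With high probability, $\widetilde O(nz+r^3\tau^{-2-\gamma})$ operations produce symmetric $r\times r$ matrices $S_0\succeq\delta I$ and $S_1$ such that, for all $\theta\in[0,2]$,

$$S(\theta):=S_1-\theta S_0=X^\top(A-\theta I)X+E_\theta,\qquad\delta I\preceq E_\theta\preceq9\delta I. \tag{6}$$

*Proof*

For $i=1,\dots,p$, apply Theorem 4.1 with

$$H=L+iM,\qquad F=\sqrt i\,M^{1/2}B,\qquad\eta=\delta/(p2^{p+1}),$$

and with $\kappa$ a large power of $\chi$. Here $F^\top H^{-1}F=iB^\top(A+iI)^{-1}B$ has norm at most one, and $\eta^{-2}=\widetilde O(\tau^{-2-\gamma})$.

By (4), linear combinations of the results approximate $X^\top X$ and $X^\top AX$ within $\delta$. Adding $2\delta I$ to the first and $8\delta I$ to the second gives $S_0$ and $S_1$. ∎

From now on we assume that (2) and (6) hold. The rest of the section is deterministic.

**Lemma 5.2**

There is a linear map $Y:\mathcal U_2\to\mathbb R^r$ with $\|Y\|\le\beta$ such that $XYv=v+w_v$, where $w_v\perp\mathcal U_\Sigma$. For every $\theta\in[0,2]$, both $\|w_v\|$ and $\|(A-\theta I)w_v\|$ are at most $\delta\beta\|v\|$.

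*Proof*

Let the columns of $U$ be an orthonormal basis of $\mathcal U_\Sigma$. By (2), $U^\top B$ has a right inverse $(U^\top B)^+$ of norm at most 25. Define

$$Yv=(U^\top B)^+U^\top f(A)^{-1/2}v.$$

The first bound in (5) gives $\|Y\|\le\beta$. Moreover $BYv=f(A)^{-1/2}v+w'$, where $w'\perp\mathcal U_\Sigma$ and $\|w'\|\le\beta\|v\|$. Put $w_v=f(A)^{1/2}w'$ and use the second bound in (5). ∎

**Lemma 5.3**

Let $\theta\in[0,2]$ and $0\preceq E\preceq10\delta I$. The number of negative eigenvalues of $X^\top(A-\theta I)X+E$ is at least $\mathcal N(\theta-\tau)$ and at most $\#\{i:\lambda_i<\theta\}$.

*Proof*

A subspace on which this matrix is negative definite is mapped injectively by $X$ to one on which $A-\theta I$ is negative definite. This proves the upper bound.

For $0\ne v\in\mathcal U_{\theta-\tau}$, Lemma 5.2 shows that the quadratic form at $Yv$ is at most

$$(-\tau+\delta^2\beta^2+10\delta\beta^2)\|v\|^2<0.$$

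This proves the lower bound. ∎

Let $\mu_1\le\dots\le\mu_r$ be the eigenvalues of the pencil $(S_1,S_0)$, with $S_0$-orthonormal eigenvectors $y_i$. Put $\mu_i=\infty$ for $i>r$. We define the initial preconditioner and the spectral correction by

$$P_0=(A+I)^{-1},\qquad P_\theta=f(A)BS(\theta)^{-1}B^\top=\sum_{i=1}^r\frac{\big(f(A)By_i\big)(By_i)^\top}{\mu_i-\theta}. \tag{7}$$

The vectors in this sum are never formed. In factored form, $P_\theta$ is applied in $\widetilde O(nz+r^2)$ operations.

Write $A_\theta=A-\theta I$. A *cycle* for the system $A_\theta x=b$ consists of:

1. $t$ steps $x:=x+P_0A_\theta P_0(b-A_\theta x)$;
2. one step $x:=x+P_\theta(b-A_\theta x)$;
3. $t$ more steps of the first kind.

**Theorem 5.1**

(a) For $1\le i\le n$ we have $\mu_i\ge\min\{\lambda_i,2\}$. If $\lambda_i\le1$, then $\mu_i<\lambda_i+\tau$.

(b) Let $\theta\in[0,1]$ be at distance at least $\tau$ from the spectrum of $A$. Then $S(\theta)$ is invertible, and a cycle with a suitable $t=O(\log\chi)$ at least halves the Euclidean norm of the error.

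*Proof*

The number of $\mu_i$ below $\theta$ is the number of negative eigenvalues of $S(\theta)$. Part (a) follows from Lemma 5.3, applied with $\theta=\min\{\lambda_i,2\}$ and with $\theta=\lambda_i+\tau$.

In (b) the two bounds of Lemma 5.3 coincide. Write $S=S(\theta)$. By (6), $S-\delta I$ and $S+\delta I$ then have the same number of negative eigenvalues. Hence $\|S^{-1}\|\le1/\delta$.

For $v\in\mathcal U_2$, Lemma 5.2 and (6) give

$$X^\top A_\theta v=SYv-d_v,\qquad d_v=E_\theta Yv+X^\top A_\theta w_v,\qquad\|d_v\|\le10\delta\beta\|v\|. \tag{8}$$

Let $u,v\in\mathcal U_2$ be unit vectors, and put $u'=A_\theta^{-1}u\in\mathcal U_2$, so that $\|u'\|\le1/\tau$. Using (8) first for $u'$ and then for $v$, we obtain

$$\begin{aligned}u^\top XS^{-1}X^\top A_\theta v&=(SYu'-d_{u'})^\top S^{-1}X^\top A_\theta v\\&=(XYu')^\top A_\theta v-d_{u'}^\top\big(Yv-S^{-1}d_v\big).\end{aligned}$$

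The first term equals $u^\top v$, because $w_{u'}\perp\mathcal U_2$. Therefore

$$\big|u^\top(I-XS^{-1}X^\top A_\theta)v\big|\le\frac{10\delta\beta}{\tau}(\beta+10\beta)=\frac1{4\beta}. \tag{9}$$

The error operator of the middle step of the cycle is

$$\mathcal R=I-P_\theta A_\theta=f(A)^{1/2}\big(I-XS^{-1}X^\top A_\theta\big)f(A)^{-1/2}.$$

Let $\Pi$ be the orthogonal projector onto $\mathcal U_2$. By (5) and (9), $\|\Pi\mathcal R\Pi\|\le(p+1)/(4\beta)<1/4$. Also $\|\mathcal R\|\le1+\|A_\theta\|/\delta\le\chi^{O(1)}$.

The other two parts of the cycle have error operator $\mathcal S=(I-(P_0A_\theta)^2)^t$. The eigenvalues $(\lambda_i-\theta)/(\lambda_i+1)$ of $P_0A_\theta$ lie in $[-1,1]$, and they are at least $1/3$ when $\lambda_i>2$. So $\mathcal S$ commutes with $\Pi$, $\|\mathcal S\|\le1$ and $\|\mathcal S(I-\Pi)\|\le(8/9)^t$. It follows that

$$\|\mathcal S\mathcal R\mathcal S\|\le\|\Pi\mathcal R\Pi\|+2(8/9)^t\|\mathcal R\|<\tfrac12$$

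for a suitable $t=O(\log\chi)$. ∎

**Remark 5.1**

The tuned preconditioner of [1] produces approximate eigenvalues $1-\lambda_j/\lambda_s$, which are small when the separation is small. The correction (7) includes the shift, and the contraction factor is $1/2$ for every shift allowed in part (b). The separation enters only through the accuracy required of the first stage.

## 6. THE TWO-STAGE ALGORITHM

The zero eigenvalues and their eigenvectors are known from the connected components, so we deal only with the positive ones.

---

**Algorithm 2** Two-stage eigensolver with implicit spectral preconditioner.

INPUT: $L$, $M$, an index $m$ with $\lambda_m>0$, and the tolerances $\tau$ and $\varepsilon$. Put $\tau'=\tau/4$.

FIRST STAGE. FOR $\Lambda=(n\rho)^{-2},\ 2(n\rho)^{-2},\ 4(n\rho)^{-2},\dots$

1. Replace $M$ by $\Lambda M$, so that $A$ becomes $A/\Lambda$. With tolerance $\tau'$, compute and store $B$, $S_0$, $S_1$ and the pairs $(\mu_i,y_i)$.
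2. For every $i\le m$ not yet accepted and with $\mu_i\le1$, accept $\tilde\lambda_i=\Lambda\mu_i$.
3. Stop when $m$ has been accepted.

SECOND STAGE, for a requested index $j\le m$.

4. Take the data of the pass in which $j$ was accepted, and set $\theta=\mu_j-2\tau'$.
5. Starting from a Gaussian vector, perform $O(\log(\chi/\varepsilon))$ steps of inverse iteration with $A/\Lambda-\theta I$. Solve the systems by the cycles of Section 5, or directly by (T1) if $\theta<0$.

---

**Theorem 6.1**

For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $A$ be as in Section 2, let $\lambda_m>0$, and put

$$K=\mathcal N\big(C_\gamma\,\lambda_m\log n\,\log(1/\tau)\big).$$

Then, with high probability:

1. The first stage costs $\widetilde O(nz+K^3\tau^{-2-\gamma})$ operations and gives $|\tilde\lambda_i-\lambda_i|\le\tau\lambda_i$ for all $i\le m$. No gap is required.
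2. After the first stage, a system $(A-\sigma I)x=b$ is solved to relative error $\varepsilon$ in $\widetilde O(nz+K^2)$ operations, for any $\sigma\in[0,\lambda_m]$ at distance at least $\tau\lambda_m$ from the spectrum.
3. Let $j\le m$, and let $\lambda_j>0$ have relative gap at least $6\tau$. The second stage costs $\widetilde O(nz+K^2)$ operations and returns a unit vector $x$ with

$$\min_\pm\|x\pm v_j\|\le\varepsilon,\qquad|x^\top Ax-\lambda_j|\le\varepsilon\lambda_j,\qquad\|Ax-(x^\top Ax)x\|\le\varepsilon\,x^\top Ax.$$

The algorithm does not need to know $K$ or $\lambda_m$.

*Proof*

By Theorem 5.1(a), an index $i$ can be accepted only if $\lambda_i\le\Lambda$. It is accepted at the latest when $\Lambda\ge2\lambda_i$. Since the first $\Lambda$ does not exceed any positive eigenvalue, the accepting pass satisfies

$$\lambda_i\le\Lambda\le4\lambda_i,\qquad 0\le\tilde\lambda_i-\lambda_i\le\tau'\Lambda\le\tau\lambda_i. \tag{10}$$

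Since $\|A\|\le2n\rho^2$, there are $O(\log\chi)$ passes, and rescaling changes $\log\chi$ only by a constant factor. In every pass $\Lambda\le4\lambda_m$ and $3q\Sigma=O(\log n\log(1/\tau))$. Hence $r=\widetilde O(K)$ by Theorem 3.1. Together with Lemma 5.1, this proves the first assertion.

For the second, use the last pass. By (10), $\theta=\sigma/\Lambda$ lies in $[0,1]$ and is at distance at least $\tau'$ from the spectrum of $A/\Lambda$. So Theorem 5.1(b) applies.

For the third, (10) shows that $\lambda_j/\Lambda$ is at distance at least $6\tau'$ from the other eigenvalues of $A/\Lambda$. The shift $\theta$ lies below $\lambda_j/\Lambda\le1$, at a distance between $\tau'$ and $2\tau'$. It is therefore at distance at least $4\tau'$ from all the other eigenvalues.

Hence Theorem 5.1(b), or (T1) if $\theta<0$, solves each system in $\widetilde O(nz+K^2)$ operations. Each step of inverse iteration at least halves the tangent of the angle to $v_j$. The initial tangent is at most $\chi^{O(1)}$ with high probability. Since $\|A\|/\lambda_j\le\chi^{O(1)}$, the three bounds hold after $O(\log(\chi/\varepsilon))$ steps. ∎

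**Remark 6.1**

Suppose that $\mathcal N(t\lambda_m)\le Cmt^d$ for all $t\ge1$, with fixed $C$ and $d$, as under a Weyl law. Then $K=\widetilde O(m)$. If $\lambda_m$ has relative gap at least $1/m$, we may take $\tau=1/(6m)$. The $m$-th eigenpair then costs $\widetilde O(nz+m^{5+\gamma})$ operations in total, which is nearly linear for $m\le nz^{1/(5+\gamma)}$. None of the preceding eigenvectors is formed.

## 7. THE COST OF MANY ACCURATE EIGENVALUES

The second stage pays for each accurate eigenpair separately. We now give evidence that this is unavoidable on general graphs.

The *cycle hypothesis* [19] asserts that for every $a>0$ there is an $\ell$ such that a cycle of length $\ell$ in a directed graph with $E$ edges cannot be detected in time $O(E^{2-a})$. We take it for randomized algorithms, in the machine model in which operations are counted.

**Theorem 7.1**

Let $0<c\le1\le C$. Consider the matrices of Section 2 with $M=I$ and $\lambda_{m+1}\ge n\lambda_m$, whose first $m$ eigenvalues are positive and have relative gaps at least $1/(5m)$. Suppose that an algorithm computes these $m$ eigenvalues to relative accuracy $\varepsilon$, with probability at least $2/3$, in

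$$(nz\cdot m^{1-c}+m^C)\log^{O(1)}(n\rho/\varepsilon)$$

operations. Then for every fixed $\ell$, directed cycles of length $\ell$ can be detected in $E^{2-c/C}\log^{O(1)}E$ operations, and the cycle hypothesis fails.

*Proof*

Discard isolated vertices. Assign the others at random to layers $0,\dots,\ell-1$, and keep only the edges from a layer to the next one modulo $\ell$, as in [20]. A given $\ell$-cycle survives with probability at least $\ell^{-\ell}$. By subdividing the edges between two layers if necessary, we may assume that $\ell\ge3$ is odd.

Let $m=\lceil E^{1/C}\rceil$. Split layer 0, padded with isolated vertices, into $O(E/m)$ groups of $m$ vertices. Fix a group. Let $W$ be the adjacency matrix of the undirected graph on this group and the other layers, with the latter padded so that its order $n>m$ is $\Theta(E)$.

Let $D_0$ be diagonal, with entry $m+i$ at the $i$-th vertex of the group and $\Delta=4mn$ elsewhere. For $0\le t\le1/(4n)$, the eigenvalues of $D_0-tW$ are within $1/4$ of those of $D_0$. So this matrix belongs to the stated class.

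The sum of its $m$ leftmost eigenvalues is

$$\varphi(t)=\frac1{2\pi\mathrm i}\oint_{|z|=2m+1}z\operatorname{tr}(zI-D_0+tW)^{-1}\,dz.$$

This function is analytic and bounded by $n^{O(1)}$ on the complex disc $|t|\le1/(4n)$. The trace is the $z$-derivative of $\log\det(zI-D_0+tW)$. Expanding in $t$ and integrating by parts, we find that the coefficient of $t^\ell$ is

$$\varphi_\ell=-\frac1{2\pi\mathrm i\,\ell}\oint\operatorname{tr}\big((zI-D_0)^{-1}W\big)^\ell\,dz.$$

As $\ell$ is odd, a closed walk of length $\ell$ must go once around the layers. Each directed $\ell$-cycle gives $2\ell$ such walks. If $k_i$ cycles pass through the $i$-th vertex of the group, then

$$\varphi_\ell=-2\sum_{i=1}^mk_i(\Delta-m-i)^{1-\ell}.$$

Thus $\varphi_\ell=0$ if no cycle meets the group, and $|\varphi_\ell|\ge\Delta^{1-\ell}$ otherwise.

By Cauchy's estimates, an $\ell$-th forward difference of $\varphi$ with step $n^{-O(\ell)}$ distinguishes the two cases. It needs $\ell+1$ values of $\varphi$, to accuracy $n^{-O(\ell^2)}$. Taking medians of $O(\log E)$ runs makes all these values reliable. Up to logarithmic factors, the total cost over the groups is

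$$(E/m)(Em^{1-c}+m^C)=O(E^{2-c/C}).\qquad∎$$

**Remark 7.1**

For the matrices and tolerances used in this proof, $K=m$ once $n$ is large. Under the cycle hypothesis, the factor $\tau^{-2-\gamma}$ in Theorem 6.1 therefore cannot be replaced by a power of $\log(1/\tau)$. On the same matrices, Algorithm 2 with $\tau=1/(30m)$ gives all $m$ accurate eigenpairs in $\widetilde O(m\cdot nz+m^{5+\gamma})$ operations. Under the hypothesis, the exponent of $m$ in the first term cannot be lowered.

## 8. CONCLUSIONS

For diagonally dominant M-matrices on arbitrary graphs, rough and accurate spectral information have different costs. All $m$ rough eigenvalues and an effective spectral preconditioner cost polylogarithmically many large solves, plus work polynomial in $K$ and $1/\tau$. Each accurate eigenpair with relative gap at least $6\tau$ then costs $\widetilde O(nz+K^2)$ operations. Under the cycle hypothesis, the term $nz$ in this last cost cannot in general be shared among the eigenpairs.

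These are complexity results in exact arithmetic. The logarithmic factors are large, the exponents of $K$ and $1/\tau$ are not claimed to be optimal, and no numerical experiments are reported. The proofs use the sign pattern of the matrix, so they do not cover general SPD matrices such as the elasticity problem tested in [1].
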